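# ONE WINDOW, ANY SMALLER REACH: A SHORT PROOF THAT SPECTRAL READOUTS CANNOT CERTIFY THEIR WARRANT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The guarantee that a local covariance spectrum reveals a dimension assumes a lower bound on reach. The main theorem of *Output without Warrant* states that certifying such a bound from one window takes at least $(2^d-1)\log(1/2\delta)$ samples, under any hypothesis-independent observation channel. We prove it from the definition of reach alone. Two nearby copies of a manifold, placed outside the window, make the reach as small as desired and leave the data law unchanged. The argument needs no nondegeneracy condition and gives more than the theorem: no certificate exists at any sample size. A separate construction gives the same conclusion for connected manifolds, throughout the range in which the reference manifold meets the model's window condition.

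## 1 INTRODUCTION

A spectral readout returns an index computed from the covariance of the points near an anchor. Anonymous (2027), cited below as OWW, calls the grounds for treating that index as a dimension its *warrant*. These grounds include the window condition $r\le\tau/4$, which compares the radius of the window with the reach of the manifold. OWW's central result, Theorem 4.2, says that a test certifying a lower bound on reach needs at least
$$n_{curv}:=(2^d-1)\log\frac1{2\delta}$$
observations from the window.

The original proof hides a defect *inside* the window. It adds a bump in a graph chart, budgets the bump's third derivatives, computes its curvature, bounds its mass under both laws, and applies a two-point lemma of Le Cam type. A further theorem carries the bound through observation channels. This paper shows that none of these steps is needed, because the defect can be put *outside* the window.

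**The window does not determine the reach.** Translate a copy of the manifold far from the window, and set its mirror image next to it. The gap between the two copies fixes the reach of the union. Every piece is congruent to the original, so there is no derivative to estimate. The window is untouched, so there is no probability to bound (Theorem 4.1). The whole proof is the three paragraphs of Appendix B.

**Connectedness does not rescue the certificate.** OWW's model does not require manifolds to be connected, but many related models do. We therefore also treat that variant. A shear that fixes the window creates high curvature elsewhere, within the same third-order budget (Theorem 5.1). This covers every $r\le\tau^\star/2$, where $\tau^\star$ is the level being certified, and in particular the case $\tau^\star=4r$ used for spectral readouts.

### 1.1 Contributions

First, we prove OWW's certification bound, with its channel-invariant form, for all the stated parameters and without using any earlier theorem (§4). Second, the same proof removes the nondegeneracy condition and replaces the exponential sample cost by impossibility. Third, we examine the role of connectedness (§5). Impossibility persists in the connected class for $r\le\tau^\star/2$, whereas for unrestricted $r$ the original statement becomes false in that class. The first two contributions are independent of the third.

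Appendix A lists each claim with its conditions.

## 2 RELATED WORK

Reach was introduced by Federer (1959). Aamari et al. (2019, Theorem 3.4) show that it is attained either by curvature or at a bottleneck. OWW uses the first mechanism, and our main proof uses the second. The closest geometric precedent is Aamari & Levrard (2019, Theorem 1), where nearly touching smooth sheets prevent uniform estimation of tangent spaces and curvature when no lower bound on reach is imposed. OWW's Remark G.2 also notes that global reach is an external input when the nondegeneracy condition fails. We show that the global nature of reach proves the theorem itself, whether or not that condition holds.

The nonexistence of useful tests in rich models goes back to Bahadur & Savage (1956), and its one-sided form to Donoho (1988). Cholaquidis et al. (2021, Theorem 3) show that finite samples cannot decide whether the support of a density has positive reach. Choi (2026, Proposition 5) rules out exact regularity certificates by attaching a short branch to a circle. Both use small-mass modifications of zero reach, which lie outside OWW's class. Our alternatives belong to the class and have exactly the same window law as the reference manifold.

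Deformation by an ambient diffeomorphism, used in §5, is standard (Aamari et al., 2019, Proposition 5.4; Aamari & Levrard, 2019, Proposition 1). We prove the explicit estimate that we need.

## 3 THE CERTIFICATION PROBLEM

**The observation model.** We use OWW's Definition E.1. The reach $\tau(M)$ of a compact set $M\subset\mathbb R^D$ is the largest $t$ such that every point at distance less than $t$ from $M$ has a unique nearest point in $M$.

Near a point $p$, a $C^3$ submanifold is the graph of a map $g_p$ from a neighbourhood of $0$ in $T_pM$ to the normal space, with $g_p(0)=0$ and $Dg_p(0)=0$. The class $\mathfrak M(d,\tau,L_3)$ consists of the compact $d$-dimensional $C^3$ submanifolds of reach $\tau$ whose graph maps have third derivatives bounded by $L_3$. Reading "reach $\tau$" as "reach at least $\tau$" changes nothing below. Put $\mathfrak M(d,L_3):=\bigcup_{\tau>0}\mathfrak M(d,\tau,L_3)$.

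Fix an anchor $x$ and any $r>0$, and write $B:=\bar B(x,r)$. The window of a manifold $M\ni x$ is $M\cap B$. A law on the window is *admissible* if it is sub-Gaussian and its density with respect to volume is bounded above and away from zero. Admissibility depends only on the window and the law.

The analyst receives $n_r$ i.i.d. draws from an admissible law. They may first pass through an *observation channel*, a Markov kernel that is the same under all hypotheses. We write $P_M$ for the resulting probability.

**Definition 3.1** (Reach certificate)**.** A test $T\in\{0,1\}$ is a reach certificate at level $\tau^\star$ if

- (S) $P_M(T=1)\le\delta$ whenever $M\in\mathfrak M(d,L_3)$ and $\tau(M)<\tau^\star$;
- (P) $P_{M_0}(T=1)\ge1-\delta$ for some $M_0\in\mathfrak M(d,2\tau^\star,L_3/2)$ with the uniform law on its window.

**The statement to be proved** (OWW, Theorem 4.2, extended to channels in Theorem 5.1)**.** *Let $d\ge2$, let $L_3,r,\tau^\star>0$, and let $\delta\in(0,\frac12)$. Suppose that*
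$$c_0L_3r\tau^\star>6,\tag{1}$$
*where $c_0$ is the constant of OWW's bump construction. Then, under any observation channel, no reach certificate at level $\tau^\star$ has $n_r<n_{curv}$.*

## 4 WINDOW AND REACH THEORY

**Theorem 4.1** (No certificate at any sample size)**.** *Let $d\ge1$ and $L_3,r,\tau^\star>0$, and let $M_0\in\mathfrak M(d,L_3)$ contain $x$.*

*(i) For every $\varepsilon\in(0,\tau(M_0))$ there is $M_1\in\mathfrak M(d,L_3)$ with $M_1\cap B=M_0\cap B$ and $\tau(M_1)=\varepsilon$.*

*(ii) For every $n_r$, every observation channel and every admissible law on $M_0\cap B$, a test satisfying (S) has $P_{M_0}(T=1)\le\delta$.*

*Hence, for $\delta<\frac12$, no reach certificate exists at any $n_r$.*

The proof is in Appendix B. Restricting to $n_r<n_{curv}$ gives OWW's theorem, and condition (1) is never used. The two hypotheses carry the same law, so the result also holds if the model is restricted to uniform sampling, or to prescribed density and sub-Gaussian constants.

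**Corollary 4.2** (Readouts cannot validate themselves)**.** *If $M_0\in\mathfrak M(d,L_3)$ satisfies the window condition $r\le\tau(M_0)/4$, then some $M_1\in\mathfrak M(d,L_3)$ violates it and has the same window law. In particular the two population covariances are equal, and every readout has the same distribution under both.*

This is part (i) with $\varepsilon<4r$. It strengthens OWW's Corollary 4.3, where the covariances agree to within $12\cdot2^{-d}r^2$.

*Remark 4.3 (The size of the charts).* OWW does not specify the domain on which the third derivatives of $g_p$ are bounded. Theorem 4.1 holds whether the bound is imposed at the origin, on some neighbourhood of it, on a ball of fixed radius, or on a ball of radius proportional to the reach. In each case the charts of $M_1$ are rigid copies of charts of $M_0$, or restrictions of them.

## 5 CONNECTED MANIFOLDS

This section asks what remains if (S) is demanded only of connected manifolds. Here manifolds have no boundary, and we fix a convention for the charts: *the bound $\|D^3g_p\|\le L_3$ holds in operator norm on some neighbourhood of $0$, for each $p$.* The proofs are unchanged if the bound is imposed only at $0$.

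### 5.1 A defect that preserves topology

**Theorem 5.1** (No certificate in the connected class)**.** *Suppose that*
$$r\le\tau^\star/2\qquad\text{and}\qquad L_3(\tau^\star)^2\ge48.\tag{2}$$
*For every $M_0\in\mathfrak M(d,2\tau^\star,L_3/2)$ containing $x$, there is a diffeomorphism $\Phi$ of $\mathbb R^D$, equal to the identity on $B$, such that $\Phi(M_0)\in\mathfrak M(d,L_3)$ and $\tau(\Phi(M_0))<\tau^\star$.*

*Consequently, for $\delta<\frac12$, no certificate exists at any $n_r$ under any channel, even if (S) is required only of manifolds diffeomorphic to the $M_0$ in (P).*

The first inequality in (2) is exactly the window condition for a manifold of reach $2\tau^\star$. The second then follows from OWW's own hypothesis.

**Lemma 5.2** (The bump constant)**.** *For every choice of cutoff in OWW's construction, $c_0\le\frac14$. Hence (1) and $r\le\tau^\star/2$ imply (2).*

### 5.2 Why the general statement needs several components

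**Proposition 5.3** (Rigidity of a sphere)**.** *Let $d\ge2$, $D=d+1$, $\tau^\star=1$ and $L_3=1/60$, and let $r>0$ be arbitrary. If (S) is required only of connected manifolds, there is a reach certificate with $n_r=1$ and no error.*

With these parameters (1) holds for large $r$, and $n_{curv}>1$ at $\delta=0.05$. Thus, under the convention of this section, OWW's theorem would be false if its class contained only connected manifolds. Any proof covering all the stated parameters must therefore allow disconnected alternatives, as ours does. Appendix C proves the three results of this section.

## 6 CONCLUSION

Reach is a property of the whole manifold, and a window shows only part of it. Every window in the model also belongs to manifolds of arbitrarily small reach with the same third-order bound. This proves the certification bound and shows that further samples from the same window cannot overcome it. The reach hypothesis behind a spectral readout has to be assumed, or supported by information from outside the window.

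## A SUMMARY OF CLAIMS AND THEIR LIMITS

| Claim | Conditions | Proof |
|---|---|---|
| No certificate at any $n_r$, under any channel; hence OWW's Theorem 4.2 | OWW's model, $\delta<\frac12$ | Appendix B |
| The same for connected manifolds | Also (1), $r\le\tau^\star/2$, and the convention of §5 | Appendices C.1, C.2 |
| The connected variant can fail for large $r$ | The convention of §5 | Appendix C.3 |

We do not claim that curvature *at the anchor* is impossible to test. That is a different problem from Definition 3.1, and a bump inside the window remains the natural construction for it. We do not reprove OWW's curvature bound (its Theorem 3.2) or its results on stability. The constants in §5 are not claimed for charts of a prescribed radius.

## B PROOF OF THEOREM 4.1

*Proof.* **The construction.** Let $h$ be the largest first coordinate of a point of the compact set $M_0\cup B$. Let $A$ be a translate of $M_0$ contained in $\{z_1\ge h+2\varepsilon\}$, and let $p$ be a point of $A$ with largest first coordinate. Let $A'$ be the reflection of $A$ in the hyperplane $H=\{z_1=p_1+\varepsilon\}$, and put
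$$M_1:=M_0\cup A\cup A'.$$
The three pieces are congruent and lie at least $2\varepsilon$ apart. So $M_1$ is a compact $C^3$ submanifold with the same third-order bound as $M_0$. Neither $A$ nor $A'$ meets $B$, so $M_1\cap B=M_0\cap B$.

**The reach.** A point at distance less than $\varepsilon$ from one piece is at distance more than $\varepsilon$ from the others. Since $\varepsilon<\tau(M_0)$, it has a unique nearest point in $M_1$. On the other hand, all of $M_1$ is at distance at least $\varepsilon$ from $H$. So the point $p+\varepsilon e_1\in H$ has two nearest points at distance $\varepsilon$, namely $p$ and its reflection. Hence $\tau(M_1)=\varepsilon$, which proves (i).

**The test.** Take $\varepsilon<\min\{\tau^\star,\tau(M_0)\}$, and give $M_1$ the window law of $M_0$. The sample has the same law under both manifolds, and so does its image under any channel. By (S),
$$P_{M_0}(T=1)=P_{M_1}(T=1)\le\delta,$$
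which proves (ii). Since $\mathfrak M(d,2\tau^\star,L_3/2)\subset\mathfrak M(d,L_3)$, condition (P) would give $1-\delta\le\delta$. This is impossible for $\delta<\frac12$. □

## C PROOFS FOR SECTION 5: CONNECTED MANIFOLDS

Write $\mathrm{II}_p:=D^2g_p(0)$ and $C_p:=D^3g_p(0)$. We use two standard facts.

- A compact $C^2$ submanifold without boundary has positive reach (Federer, 1959), and $\|\mathrm{II}_p\|\le1/\tau(M)$ at every point (Niyogi et al., 2008, Proposition 6.1).
- The operator norm of a symmetric multilinear map between Euclidean spaces is attained with all arguments equal (Banach, 1938).

If $k$ is a $C^3$ curve in $M$ with $k(0)=q$, then locally $k=q+w+g_q(w)$, where $w$ is the component of $k-q$ in $T_qM$. Differentiating at $0$ gives
$$(k'')^\perp=\mathrm{II}_q[k',k'],\qquad (k''')^\perp=C_q[k',k',k']+3\,\mathrm{II}_q[k',(k'')^\top],\tag{3}$$
where $\top$ and $\perp$ denote tangent and normal components at $q$.

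### C.1 Proof of Theorem 5.1

*Proof.* Rescale so that $\tau^\star=1$. Then $r\le\frac12$ and $L_3\ge48$, and on $M_0$ we have $\|\mathrm{II}_p\|\le\frac12$ and $\|C_p\|\le L_3/2$.

**A point beyond the window.** Let $\gamma$ be a unit-speed geodesic of $M_0$ starting at $x$. Since $|\gamma''|\le\frac12$ and $|\gamma(t)-x|\le t$,
$$\frac{d}{dt}\langle\gamma-x,\gamma'\rangle=1+\langle\gamma-x,\gamma''\rangle\ge1-\frac t2.$$
Put $y=\gamma(2)$ and $e=\gamma'(2)$. Integrating over $[0,2]$ gives $\langle y-x,e\rangle\ge1$, so
$$\langle z-y,e\rangle\le-\tfrac12\qquad\text{for all }z\in B.\tag{4}$$
Choose a unit normal $\nu$ to $M_0$ at $y$ with $\langle\mathrm{II}_y[e,e],\nu\rangle\ge0$.

**The profile.** Let $a=21/20$ and $b=a/\sqrt2$, and put
$$\psi(s)=(a-6|s|)_+-(b-|6s+a+b|)_+.$$
This is a negative tent of area $a^2/12$, followed by a positive tent of area $a^2/6$ centred at $0$. It is $6$-Lipschitz and bounded by $a$, and it vanishes to the left of $-(a+2b)/6>-\frac12$. Its primitive $\int_{-\infty}^s\psi$ is bounded by $a^2/12$ in absolute value and is odd near $0$.

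Convolve $\psi$ with a smooth even probability density of sufficiently small support, and integrate twice from $-\infty$. This gives a smooth function $\phi$, vanishing on $(-\infty,-\frac12]$, with
$$|\phi'|\le a^2/12,\qquad|\phi''|\le a,\qquad|\phi'''|\le6,\qquad\phi'(0)=0,\qquad\phi''(0)>1.$$

**The shear.** Define
$$\Phi(z)=z+\phi(\langle z-y,e\rangle)\,\nu,\qquad M_1=\Phi(M_0).$$
Since $\nu\perp e$, the map $\Phi$ is a diffeomorphism, with inverse obtained by replacing $\phi$ by $-\phi$. By (4) it is the identity on $B$, so $M_1\cap B=M_0\cap B$.

Its derivative $J=I+\phi'\nu e^\top$ has extreme singular values $\sigma\ge1$ and $1/\sigma$, where $\sigma-1/\sigma=|\phi'|$. As $a^2/12<a-1/a$, both $\|J\|$ and $\|J^{-1}\|$ are at most $a$.

**The third-order bound.** Fix $p\in M_0$ and a unit vector $v\in T_pM_0$. Put $c(t)=p+tv+g_p(tv)$ and $k=\Phi\circ c$. At $t=0$ we have $|c''|\le\frac12$, $|c'''|\le L_3/2$, and
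$$k'=Jv,\qquad k''=Jc''+\phi''\langle v,e\rangle^2\nu,$$
$$k'''=Jc'''+\big(3\phi''\langle v,e\rangle\langle c'',e\rangle+\phi'''\langle v,e\rangle^3\big)\nu.$$
Therefore
$$|k'|\ge\frac1a,\qquad|k''|\le\frac{3a}2,\qquad|k'''|\le\frac{aL_3}2+\frac{3a}2+6.$$
As $v$ varies, $k'$ takes every direction tangent to $M_1$ at $q=\Phi(p)$. The first identity in (3), applied on $M_1$, gives $\|\mathrm{II}_q\|\le3a^3/2$. The second then gives
$$\|C_q\|\le a^3\Big(\frac{aL_3}2+\frac{3a}2+6\Big)+3a^2\cdot\frac{3a^3}2\cdot\frac{3a}2<0.61L_3+18<L_3,$$
because $L_3\ge48$. By continuity, $\|D^3g_q\|\le L_3$ near $0$. Thus $M_1\in\mathfrak M(d,L_3)$.

**The reach.** Take $p=y$ and $v=e$. Here $J=I$, so $k'=e$ and $\nu$ is normal to $M_1$ at $q=\Phi(y)$. Hence
$$\|\mathrm{II}_q\|\ge\langle k'',\nu\rangle=\langle c'',\nu\rangle+\phi''(0)>1,$$
and $\tau(M_1)<1$. The two windows coincide, so the last paragraph of Appendix B applies to this $M_1$ and excludes every certificate. □

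### C.2 Proof of Lemma 5.2

*Proof.* OWW's bump is $\frac12\langle u,Su\rangle\chi(u/\ell)$, where $\chi$ is a smooth cutoff supported in the unit ball with $\chi(0)=1$. The constant $c_0$ is such that the bump has third derivatives bounded by $L_3$ when $\|S\|\le c_0L_3\ell$.

Take $\ell=1$ and $S=c_0L_3vv^\top$ for a unit vector $v$, and put $f(t)=\frac12t^2\chi(tv)$. Then $c_0\sup|f'''|\le1$. We have $f(0)=f'(0)=0$ and $f''(0)=1$, while $f,f',f''$ all vanish at $1$. Three integrations by parts give
$$1=\Big|\int_0^1f'''(t)(1-t)(1-2t)\,dt\Big|\le\sup|f'''|\int_0^1|(1-t)(1-2t)|\,dt=\tfrac14\sup|f'''|.$$
So $c_0\le\frac14$. If (1) holds and $r\le\tau^\star/2$, then $L_3(\tau^\star)^2\ge2L_3r\tau^\star>12/c_0\ge48$. □

### C.3 Proof of Proposition 5.3

This proof uses three further classical results, for $d\ge2$.

- *Bonnet's estimate* (do Carmo, 1992, Chapter 9). A geodesic longer than $\pi/\sqrt K$, along which all sectional curvatures are at least $K>0$, is not minimising.
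- *The theorems of Hadamard and Blaschke* (see Rauch, 1974). A compact connected hypersurface with principal curvatures in $(0,\kappa]$ bounds a convex body. That body contains the ball of radius $1/\kappa$ internally tangent at any boundary point.
- *Federer's formula* (Federer, 1959, Theorem 4.18). $\tau(M)=\inf_{p\ne q\in M}|q-p|^2/\big(2\operatorname{dist}(q-p,T_pM)\big)$.

*Proof.* Let $M_0$ be a sphere of radius $2$ through $x$, with centre $o$. Its graph maps are even, so $C_p=0$ and $M_0\in\mathfrak M(d,2,L_3/2)$. Let $T=1$ exactly when the single observation lies on $M_0$. Then $P_{M_0}(T=1)=1$. It remains to show that a connected $M\in\mathfrak M(d,L_3)$ meeting $M_0$ in positive volume has reach at least $1$.

The derivative of a $C^1$ function vanishes almost everywhere on its zero set. Apply this in charts to $z\mapsto|z-o|^2-4$ on $M$, and then to its first derivatives. We obtain a point $p\in M\cap M_0$ at which the gradient and Hessian both vanish. Thus $p-o$ is normal to $M$ at $p$, and all principal curvatures there equal $\frac12$ for a suitable orientation.

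In graph coordinates centred at a point $q$, the Christoffel symbols vanish at the origin, so $C_q$ is the covariant derivative of $\mathrm{II}$ at $q$. Integrate the bound $\|C_q\|\le1/60$ along geodesics from $p$. Within intrinsic distance $15$ of $p$, all principal curvatures then lie in $[\frac14,\frac34]$, and all sectional curvatures are at least $\frac1{16}$.

Since $4\pi<15$, Bonnet's estimate shows that no geodesic from $p$ minimises beyond length $4\pi$. As $M$ is compact and connected, every point is joined to $p$ by a minimising geodesic. The curvature bounds therefore hold on all of $M$.

Hence $M$ bounds a convex body, and at each of its points the two open tangent balls of radius $\frac43$ miss $M$. Federer's formula gives $\tau(M)\ge\frac43$. □
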